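# The Slowest √N Agents Set the Minimax Rate of Heterogeneous Federated TD Learning under Trajectory-Dependent Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated temporal difference (TD) learning lets $N$ agents in different environments evaluate a policy together, each at its own speed. Existing analyses take these speeds to be independent of what the agents observe. We remove that assumption for linear function approximation with bounded features, rewards and target. Suppose that the $k$-th slowest agent delivers at least $n_k$ transitions, and that the counts depend on the trajectories through unknown rules. Let $\tau$ be the mixing time and $\lambda$ the strong monotonicity constant of the averaged TD operator. Once $n_1\gtrsim\tau\max\{\log 2N,\,1/(N\lambda^2)\}$, we prove that the minimax mean squared error is, up to absolute constants,

$$\frac{\tau}{\lambda^2}\Bigg(\frac1N\sum_{k\le\sqrt N}\sqrt{\frac{\log(eN/k^2)}{n_k}}\Bigg)^2 .$$

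Only the slowest $\sqrt N$ agents appear. A least-squares TD algorithm attains this rate without knowing the speeds: whenever $k$ agents are missing, it also discards the $k^2$ largest updates. We further prove that the threshold $\sqrt N$ is sharp near any fixed nondegenerate mixture of finite ergodic environments. If $k\gg\sqrt N$ agents may stop after $m$ steps, then no algorithm improves on stopping every agent at $m$, even in the leading constant of the local asymptotic minimax risk.

## 1 Introduction

TD learning estimates the value of a policy from observed transitions. It needs many of them, so it is natural to collect them on many devices and combine the results at a server. The devices usually differ both in the environments they face and in how much they can compute.

The paper that introduced Heterogeneous Federated TD (HFTD), cited below as [HFTD], treats both differences. Its target is the TD fixed point of a mixture of the agents' environments. Agent $i$ takes $K_{i,t}$ local steps in round $t$, and its update is divided by $K_{i,t}$ so that fast agents do not distort the mixture. The aim is to use the work of fast agents without waiting for slow ones.

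That analysis treats $K_{i,t}$ as a given number. In reinforcement learning, it is often an outcome of the trajectory. A simulator slows down in states with many contacts, a robot drains its battery on rough ground, and a user leaves after a run of poor rewards. The number of samples then carries information about the noise in those samples. This raises two questions: 1) Can a federation still converge to the mixture target? 2) How much of the extra computation of its fast agents can it use?

Our contributions are as follows.

- We give an algorithm that converges to the mixture target under every schedule in which each agent eventually makes unboundedly many steps. This covers partial, asynchronous and trajectory-dependent participation. Each agent sends one message of $d^2+d$ numbers whenever its sample count doubles. In contrast, HFTD can diverge for all small step sizes when $K_{i,t}$ depends on the current state.

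- We determine the minimax error up to absolute constants under I.I.D. and Markovian sampling, for every profile of sample counts beyond the burn-in stated in the abstract (Theorems 1 and 2). The upper bound allows the schedule to see all trajectories, including their futures. The lower bound needs only agents that stop on the basis of their own past. The error can exceed the rate for data-independent speeds by a factor of order $\sqrt N$.

- We find the exact local asymptotic constant for stationary Markovian sampling with two speeds (Theorem 3). With $o(\sqrt N)$ stragglers, the fast agents reduce the error by an unbounded factor. With $\omega(\sqrt N)$ stragglers, they do not reduce it to first order, however fast they are.

Table 1: Settings covered by analyses of federated TD learning in heterogeneous environments.

| Reference | Exact convergence | Unequal step counts | Trajectory-dependent counts | Message size |
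|---|---|---|---|---|
| H. Wang et al. (2023) | × | × | × | $O(d)$ |
| [HFTD] | ✓ | ✓ | × | $O(d)$ |
| Mangold et al. (2024) | ✓ | × | × | $O(d)$ |
| Zhu et al. (2025) | ✓ | × | × | $O(d)$ |
| This paper | ✓ | ✓ | ✓ | $O(d^2)$ |

## 2 Related Work

**Temporal Difference Learning.** Tsitsiklis & Van Roy (1997) identified the limit of linear TD, and Bhandari et al. (2018) gave finite-time bounds. Our algorithm ends with a least-squares TD (LSTD) step, as in Bradtke & Barto (1996).

**Federated Reinforcement Learning.** Khodadadian et al. (2022) proved linear speedup under Markovian sampling in a common environment. H. Wang et al. (2023) allowed different environments at the price of a bias. Mangold et al. (2024) and Zhu et al. (2025) obtain exact convergence with linear speedup by correcting local drift. Labbi et al. (2026) study personalized targets.

**Heterogeneous Computation.** Dividing by the local step count originates in FedNova (J. Wang et al., 2020). For heterogeneous stochastic optimization, Tyurin & Richtárik (2023) and Tyurin (2025) give optimal time complexities governed by the harmonic mean of the sample counts. Their speeds may vary in time but do not react to the samples. Xiao et al. (2026) choose local epochs by optimal stopping. Bias from sample-dependent running times goes back at least to Glynn & Heidelberger (1990).

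**Optional Stopping and Missing Data.** Shin et al. (2019) study the bias of adaptively stopped means, and Kirichenko & Grünwald (2020) study minimax rates for one stream under unknown stopping. Related forms of selection appear in informative dropout (Diggle & Kenward, 1994) and in Ma et al. (2024). We are not aware of an earlier minimax rate for the average of many different means under unknown stopping rules.

The closest rate is that of Collier et al. (2017). They estimate the sum of a $k$-sparse vector in $N$-dimensional Gaussian noise with risk of order $k^2\log(1+N/k^2)$. Our formula has this shape when all stragglers stop at the same time. Their unknown coordinates are shifted and observed, whereas ours are selected and then hidden, at many time scales. A $\sqrt N$ threshold also occurs in collective coin flipping (Ben-Or & Linial, 1985).

## 3 Preliminaries

**Policy Evaluation in $N$ Environments.** The agents share a finite state space, a policy, a discount factor $\gamma\in[0,1)$, and features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$. Under the policy, agent $i$ has an irreducible kernel $P_i$, a stationary distribution $\pi_i$, and rewards $R_i(s,s')\in[-1,1]$.

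Agents generate tuples $O=(s,r,s')$ independently of one another. Under *I.I.D. sampling*, the tuples of agent $i$ are independent with $s\sim\pi_i$ and $s'\sim P_i(s,\cdot)$. Under *Markovian sampling*, they are the transitions $O_t=(s_{t-1},r_t,s_t)$ of one trajectory.

**The Mixture Target.** Define

$$A(O)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^{\top},\qquad b(O)=r\phi(s),\qquad g(\theta;O)=b(O)-A(O)\theta .$$

We view $X(O)=(A(O),b(O))$ as a Euclidean vector, so $\|X(O)\|\le3$. Let $\bar x_i$ be its stationary mean for agent $i$, and write $\bar x=(A,b)=\frac1N\sum_i\bar x_i$. The target of [HFTD] is $\theta^*=A^{-1}b$.

**Schedules.** Let $T_i$ be the number of tuples that agent $i$ has processed and reported on when an answer is required. In a round-based system, $T_i=\sum_tK_{i,t}$. A *schedule* is any random vector $T=(T_1,\dots,T_N)$ defined jointly with the tuples. Two special cases matter.

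- A schedule is *exogenous* if it is independent of the tuples.
- A schedule is *local* if each $T_i$ is a stopping time for agent $i$'s own tuples and private coins. Different agents may follow different rules.

A *profile* is a vector $n$ of positive integers $n_1\le\dots\le n_N$. We write $T\succeq n$ if, for every $k$, the $k$-th smallest entry of $T$ is at least $n_k$.

## 4 Federated TD Learning under Trajectory-Dependent Computation

We study the minimax risk

$$\mathcal R(n)=\inf_{\hat\theta}\ \sup_{\text{federation},\,T}\ \mathbb E\big[\|\hat\theta-\theta^*\|^2\,\mathbf 1\{T\succeq n\}\big].\tag{1}$$

An estimator is thus charged only when the agents deliver at least the profile $n$. It may be any randomized function of the first $T_i$ tuples of each agent, so communication and computation are unrestricted. It knows neither the environments nor the rule that generates $T$. The supremum covers all state spaces, features and discount factors that meet the assumptions below.

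The rate is expressed through

$$\psi(n)=\frac1N\sum_{k=1}^{\lfloor\sqrt N\rfloor}\frac{w_k}{\sqrt{n_k}},\qquad w_k=\sqrt{\log(eN/k^2)} .$$

Algorithm 1 attains it. Each agent keeps an average of $X(O)$ over alternate blocks and reports the change in this average whenever its sample count doubles. The server aggregates each doubling level separately. No agent waits for the server.

---

**Algorithm 1** Trimmed Federated LSTD

**Input:** block length $B$. Set $t_j=2^{j+1}B$ for $j\ge0$.

**Agent $i$:**

1. Let block $\ell\ge1$ consist of tuples $(2\ell-1)B+1,\dots,2\ell B$. Let $M_{i,j}$ be the average of $X(O)$ over blocks $1,\dots,2^j$.
2. After $t_0$ tuples, send $M_{i,0}$. After $t_j$ tuples, $j\ge1$, send $\Delta_{i,j}=M_{i,j}-M_{i,j-1}$.

**Server, at any time after all $M_{i,0}$ have arrived:**

3. For each $j\ge1$, let $k_j$ be the number of agents whose $\Delta_{i,j}$ is missing.
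4. Discard the $k_j^2$ received vectors $\Delta_{i,j}$ of largest norm, or all of them if there are fewer. Break ties by agent index. Let $S_j$ be the sum of the rest.
5. Set $\hat x=(\hat A,\hat b)=\frac1N\big(\sum_iM_{i,0}+\sum_{j\ge1}S_j\big)$.
6. Output $\hat\theta\in\arg\min_{\|\theta\|\le1}\|\hat A\theta-\hat b\|$.

---

Below, $c$, $C$ and $C_0$ denote positive absolute constants. The values of $c$ and $C$ may change between occurrences.

### 4.1 I.I.D. Sampling

**Assumption 1. (Conditioning)** For some $\lambda\in(0,1]$, we have $v^\top Av\ge\lambda\|v\|^2$ for all $v$. Moreover, $\|\theta^*\|\le1$.

We first record two elementary benchmarks, which we do not claim as new.

**Proposition 1.** Under Assumption 1 and I.I.D. sampling:

(a) If only exogenous schedules are allowed, the risk (1) is at most $\frac{C}{\lambda^2N^2}\sum_k\frac1{n_k}$.

(b) If all environments are identical and only local schedules are allowed, it is at most $C/(\lambda^2\sum_kn_k)$.

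These bounds involve the harmonic and arithmetic means of the counts. A different law holds when environments differ and the schedule also depends on the data.

**Theorem 1. (Minimax Rate with I.I.D. Sampling)** Under Assumption 1, Algorithm 1 with $B=1$ satisfies, for every profile with $n_1\ge2$,

$$\mathbb E\sup_{T\succeq n}\|\hat\theta-\theta^*\|^2\le\frac{C\,\psi(n)^2}{\lambda^2}.$$

If $n_1\ge C_0\max\{\log 2N,\,1/(N\lambda^2)\}$, then $\mathcal R(n)\ge c\,\psi(n)^2/\lambda^2$, even when only local schedules are allowed.

**Remark 1.** The supremum is inside the expectation. The guarantee therefore covers every schedule at once, including those that depend on the server's earlier outputs.

**Remark 2.** For $k\le\sqrt N$, the inequality $\log k!\ge k\log k-k$ gives $\sum_{l\le k}w_l^2\le3kw_k^2$. Hence

$$kw_k\le\sum_{l\le k}w_l\le\sqrt3\,kw_k.\tag{2}$$

In particular, $\psi(n)^2\le C/(Nn_1)$. Linear speedup relative to the slowest agent is always retained.

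### 4.2 Markovian Sampling

**Assumption 2. (Mixing)** For some integer $\tau\ge1$ and all $i,s,s'$, we have $\|P_i^\tau(s,\cdot)-P_i^\tau(s',\cdot)\|_{TV}\le\frac12$.

**Theorem 2. (Minimax Rate with Markovian Sampling)** Under Assumptions 1 and 2, let $B\ge5\tau\lceil\log_22N\rceil$. For arbitrary independent initial states and every profile with $n_1\ge2B$, Algorithm 1 satisfies

$$\mathbb E\sup_{T\succeq n}\|\hat\theta-\theta^*\|^2\le\frac{C\,\tau\,\psi(n)^2}{\lambda^2}.$$

If $n_1\ge C_0\,\tau\max\{\log 2N,\,1/(N\lambda^2)\}$, then $\mathcal R(n)\ge c\,\tau\,\psi(n)^2/\lambda^2$, even with stationary initial states and only local schedules.

**Remark 3.** The algorithm uses $\tau$ only through the lower limit on $B$. Every admissible $B$ gives the same guarantee.

**Corollary 1. (Exact Convergence)** Under the assumptions and choice of $B$ in either theorem, almost surely $\hat\theta\to\theta^*$ along every sequence of count vectors with $\min_iT_i\to\infty$.

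The lower bounds above use a one-dimensional instance with $\gamma=1-\lambda$. The next result shows that the threshold $\sqrt N$ is not special to that instance.

Fix the state space, $\phi$, $\gamma$, and $J$ irreducible aperiodic *base environments*, possibly with repetitions. Assign $N/J$ agents to each. Suppose that the base mixture has matrix $A_0$ with $A_0+A_0^\top\succ0$ and target $\theta_0$ with $\|\theta_0\|<1$. In agent $i$'s stationary base environment, let

$$\Gamma_i=\lim_{m\to\infty}\frac1m\operatorname{Cov}\Big(\sum_{t\le m}g(\theta_0;O_t)\Big),\qquad\text{and put}\qquad \mathcal V=\frac1N\sum_i\operatorname{tr}\big(A_0^{-1}\Gamma_iA_0^{-\top}\big).$$

Consider the profile with $k$ entries equal to $m$ and the rest equal to $m'$. Let $\mathcal R_W$ be the risk (1) over federations with the base rewards, stationary initial states, and kernels within $W/\sqrt m$ of the base kernels in every entry.

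**Theorem 3. (Sharp Threshold)** Under Markovian sampling, let $N\to\infty$, $m/\log N\to\infty$ and $m'/m\to\infty$.

(a) If $k/\sqrt N\to\infty$, then

$$\lim_{W\to\infty}\liminf Nm\,\mathcal R_W=\lim_{W\to\infty}\limsup Nm\,\mathcal R_W=\mathcal V .$$

The lower bound needs only local schedules. The upper bound is attained by LSTD on the first $m$ tuples of every agent.

(b) If $k/\sqrt N\to0$, then $Nm\,\mathcal R_W\to0$ for every $W$.

(c) If only exogenous schedules are allowed, then $Nm\,\mathcal R_W\to0$ for every $W$ whenever $k/N\to0$.

**Remark 4.** Suppose that $N^{0.6}$ agents may straggle and all others are arbitrarily fast. By (a), a local minimax estimator can ignore every sample that the fast agents collect beyond the stragglers' count. The environments need differ only by order $m^{-1/2}$ for this to happen.

### 4.3 Technical Differences of the Analysis

Analyses with given step counts rely on the cancellation of noise across agents. A trajectory-dependent schedule can bias all agents in the same direction. We separate this bias by time scale, using the telescoping device of multilevel Monte Carlo (Giles, 2008; see Dorfman & Levy, 2022, for Markovian data).

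At each level, $\Delta_{i,j}$ is half the difference of two nearly independent copies of an average, so its law is nearly symmetric. Discarding the $k^2$ largest vectors therefore costs about $k$ times their typical norm, because their signs cancel. The $k$ missing vectors need not cancel. However, each is either counted among the largest vectors or is no larger than the trimming threshold. The two costs balance, and at $k\approx\sqrt N$ nothing remains of the level.

For the lower bounds, we keep the prior on environments fixed and vary only the stopping rule. The rule selects agents whose early data overestimate, or underestimate, their true mean. We arrange that the stopped agents' data have the same law in both cases. The server can then detect the direction of selection only from a deficit among the agents that continue. It cannot measure that deficit more accurately than its natural fluctuation.

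## 5 Examples

**Evenly Spread Speeds.** Take I.I.D. sampling, $\lambda=1$, $N\ge2$, and $n_k=km$ with $m\ge C_0\log2N$. Then $\psi(n)^2\asymp N^{-3/2}/m$, and the following worst-case errors result.

| Setting | Mean squared error |
|---|---|
| Every agent limited to the slowest count | $\Theta(1/(Nm))$ |
| Trajectory-dependent counts, Algorithm 1 (optimal) | $\Theta(1/(N^{3/2}m))$ |
| Exogenous counts | $O(\log N/(N^2m))$ |

**Normalizing by the Total Count.** Let $\phi\equiv1$ and $\gamma=0$, with independent fair $\pm1$ rewards. An agent stops at $m$ if its reward sum $Z_m$ is positive, and at $2m$ otherwise. Its average reward has expectation $\mathbb E[Z_m^+]/(2m)\asymp m^{-1/2}$. Averaging the agents' own averages therefore has error at least $c/m$ for every $N$. Algorithm 1 has error at most $C/(Nm)$.

**Normalizing in Every Round.** HFTD starts each agent at $\bar\theta^t$ and runs local TD steps of size $\alpha$. It then sets $\bar\theta^{t+1}=\bar\theta^t+\alpha\bar K_t\cdot\frac1N\sum_id_i^t$. Here $\bar K_t=\frac1N\sum_iK_{i,t}$, and $d_i^t$ is the mean of agent $i$'s $K_{i,t}$ TD directions.

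**Proposition 2.** There is a two-state environment with $\tau=1$, shared by all agents, and a rule that sets $K_{i,t}\in\{1,10\}$ from the agent's current state, with the following property. Under Markovian sampling, for every $N\ge6$, every $\bar\theta^0\ne0$ and every sufficiently small $\alpha>0$, HFTD diverges almost surely.

This does not contradict the analysis in [HFTD], where step counts are deterministic.

## 6 Conclusion and Future Work

When environments differ and computation depends on trajectories through unknown rules, the slowest $\sqrt N$ agents determine the minimax error of federated policy evaluation. Three questions remain. Our algorithm sends matrices, and we do not know whether $O(d)$ memory and messages suffice. Our bounds are either worst-case over $d$ or for fixed $d$, so they leave open the threshold for particular high-dimensional families. Finally, a known or restricted stopping rule may permit better rates.

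## Appendix

Sections A and B prove Theorems 1 and 2 together, with $\tau=1$ under I.I.D. sampling. Section C proves Theorem 3, and Section D proves the propositions.

## A Proof of the Upper Bounds

### A.1 Preliminaries

We use Theorem 3.5 of Pinelis (1994). If a Hilbert-space martingale starts at zero and has increments bounded in norm by $c_1,c_2,\dots$, then its final value $Z$ satisfies $\mathbb P(\|Z\|\ge r)\le2\exp(-r^2/(2\sum_uc_u^2))$.

**Lemma 1.** Let $I\subseteq\{1,\dots,2m\}$ have size $m\ge\tau$. Let $U$ be the average of $X(O_t)$ over $t\in I$ for agent $i$. For any initial distribution,

$$\mathbb E\exp\Big(\frac{m\|U-\bar x_i\|^2}{C\tau}\Big)\le2 .$$

*Proof.* The I.I.D. case follows directly from Pinelis' inequality. In the Markovian case, put $S=m(U-\bar x_i)$ and $\mathcal G_u=\sigma(s_0,\dots,s_{u\tau})$. For $t>u\tau$, Assumption 2 gives

$$\|\mathbb E[X(O_t)\mid\mathcal G_u]-\bar x_i\|\le6\cdot2^{-\lfloor(t-1-u\tau)/\tau\rfloor}.$$

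These bounds sum over $t$ to $12\tau$. The martingale $\mathbb E[S\mid\mathcal G_u]$ therefore has initial norm at most $12\tau\le12\sqrt{m\tau}$. It reaches $S$ in at most $3m/\tau$ increments, each of norm at most $30\tau$. Hence

$$\mathbb P\big(\|S\|\ge12\sqrt{m\tau}+r\big)\le2e^{-r^2/(5400m\tau)}.$$

Integrating this tail proves the claim. ∎

**Lemma 2.** For any $\hat x$, step 6 of Algorithm 1 gives $\|\hat\theta-\theta^*\|\le2\sqrt2\,\|\hat x-\bar x\|/\lambda$.

*Proof.* Put $\epsilon=\sqrt2\|\hat x-\bar x\|$. On the unit ball, $\hat A\theta-\hat b$ and $A\theta-b$ differ by at most $\epsilon$. Thus

$$\lambda\|\hat\theta-\theta^*\|\le\|A\hat\theta-b\|\le\|\hat A\hat\theta-\hat b\|+\epsilon\le\|\hat A\theta^*-\hat b\|+\epsilon\le2\epsilon .\qquad∎$$

### A.2 Bounding One Level

Order vectors $v_1,\dots,v_N$ by decreasing norm as $v_{(1)},\dots,v_{(N)}$, breaking ties by index. Set $F_0=0$. For an integer $K\ge1$, put $Q=\min\{K^2,N\}$ and

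$$F_K(v)=\max_{r\le\min\{2Q,N\}}\Big\|\sum_{l\le r}v_{(l)}\Big\|+\Big(\sum_{l\le Q}\|v_{(l)}\|^2\Big)^{1/2}.$$

**Lemma 3. (Trimming)**

(i) Suppose that any $k\le K$ vectors are missing, and let $S$ be the sum formed in step 4. Then $\|S-\sum_iv_i\|\le F_K(v)$.

(ii) If the $v_i$ are independent and symmetric, with $\mathbb Ee^{\|v_i\|^2/\sigma^2}\le2$, then $\mathbb EF_K(v)^2\le18\sigma^2Q\log(2N/Q)$ for $K\ge1$.

*Proof.* (i) The case $k=0$ is trivial. If $k^2\ge N-k$, then $S=0$ and $2Q\ge N$, so the first term of $F_K$ suffices.

Otherwise, let $r$ be the rank, among all $N$ vectors, of the last discarded vector. Then $k^2\le Q$ and $k^2\le r\le k^2+k\le\min\{2Q,N\}$. The vectors omitted from $S$ are $v_{(1)},\dots,v_{(r)}$ and at most $k$ missing vectors of later rank. The latter have total norm at most

$$k\|v_{(k^2)}\|\le\Big(\sum_{l\le k^2}\|v_{(l)}\|^2\Big)^{1/2}.$$

(ii) Multiplying the $v_i$ by independent fair signs preserves both their joint law and their ranks. Put $\Sigma=\sum_{l\le Q}\|v_{(l)}\|^2$. Doob's inequality over the signs bounds the second moment of the maximum in $F_K$ by $8\,\mathbb E\Sigma$. Hence $\mathbb EF_K^2\le18\,\mathbb E\Sigma$. Finally, Jensen's inequality gives

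$$\exp\Big(\frac{\mathbb E\Sigma}{Q\sigma^2}\Big)\le\frac1Q\sum_{i=1}^N\mathbb Ee^{\|v_i\|^2/\sigma^2}\le\frac{2N}Q .\qquad∎$$

We apply this to $\Delta_j=(\Delta_{1,j},\dots,\Delta_{N,j})$. Write $\Delta_{i,j}=(U'-U)/2$, where $U=M_{i,j-1}$ and $U'$ is the same statistic shifted by $t_{j-1}$ tuples. Each averages $t_j/4$ tuples from a window of length $t_j/2$. By Lemma 1, the Markov property and convexity,

$$\mathbb Ee^{\|\Delta_{i,j}\|^2/\sigma_j^2}\le2,\qquad\sigma_j^2=C\tau/t_j.\tag{3}$$

Under I.I.D. sampling, $\Delta_{i,j}$ is symmetric and Lemma 3(ii) applies directly.

Under Markovian sampling, each window begins with $B$ unused tuples. So the law of $U$, and the conditional law of $U'$ given $U$, are each within $2^{-\lfloor B/\tau\rfloor}\le N^{-5}$ in total variation of the stationary law of this statistic. We can therefore couple $\Delta_j$ with a family of independent symmetric vectors satisfying (3), so that the two families differ with probability at most $2N^{-4}$.

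Since $F_K(v)\le2\sum_i\|v_i\|$, we have $(\mathbb EF_K(\Delta_j)^4)^{1/2}\le CN^2\sigma_j^2$. By Cauchy–Schwarz, the event that the coupling fails contributes at most $C\sigma_j^2$ to $\mathbb EF_K(\Delta_j)^2$.

Let $k_*=\lfloor\sqrt N\rfloor$. If $1\le K\le k_*$, then $\sqrt{Q\log(2N/Q)}\le Kw_K$. If $K>k_*$, it is at most $2k_*$. Since the $w_k$ are decreasing and at least one, both sampling models give

$$\big(\mathbb EF_K(\Delta_j)^2\big)^{1/2}\le C\sigma_j\sum_{k\le\min\{K,k_*\}}w_k\qquad\text{for all }K\ge0.\tag{4}$$

### A.3 Final Results

Lemma 1 shows that $M_{i,j}\to\bar x_i$ in $L^2$, and (3) gives $\sum_j\mathbb E\|\Delta_{i,j}\|<\infty$. Hence $\bar x_i=M_{i,0}+\sum_{j\ge1}\Delta_{i,j}$ almost surely, with absolute convergence.

Put $K_j=\#\{k:n_k<t_j\}$. If $T\succeq n$, then every $M_{i,0}$ has arrived and $k_j\le K_j$. Lemma 3(i) gives

$$\sup_{T\succeq n}\|\hat x-\bar x\|\le\frac1N\sum_{j\ge1}F_{K_j}(\Delta_j).$$

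By Minkowski's inequality and (4), the $L^2$ norm of the right side is at most

$$\frac CN\sum_{k\le k_*}w_k\sum_{j:\,t_j>n_k}\sqrt{\frac\tau{t_j}}\le C\sqrt\tau\,\psi(n).$$

Lemma 2 now proves both upper bounds.

For Corollary 1, a level with $t_j\le\min_iT_i$ contributes no error. Every other level contributes at most $\frac1N\sum_i\|\Delta_{i,j}\|$. The total is the tail of an almost surely convergent series. ∎

## B Proof of the Lower Bounds

### B.1 Preliminaries

Take $d=1$, $\phi\equiv1$ and $\gamma=1-\lambda$, so that $A=\lambda$. The environment with parameter $q\in(0,1)$ has states $(x,z)\in\{0,1\}^2$ and reward $2x-1$. At each step, with probability $1/\tau$, it draws a fresh $x\sim\mathrm{Bernoulli}(q)$ and sets $z=1$. Otherwise it keeps $x$ and sets $z=0$. For $\tau=1$ we omit the states with $z=0$. Assumption 2 holds because $(1-1/\tau)^\tau\le\frac12$. With parameters $q_1,\dots,q_N$,

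$$\theta^*=\frac1{N\lambda}\sum_i(2q_i-1).$$

From a stationary start, the first $m\ge\tau$ tuples are equivalent to two pieces of data. One is the sequence of flags $z$, whose law does not depend on $q$. The other is a sequence of $\nu$ independent $\mathrm{Bernoulli}(q)$ draws. The flags determine $\nu$, and $\mathbb E\nu=1+m/\tau\le2m/\tau$. Under I.I.D. sampling the same description holds with $\nu=2m$.

**Lemma 4.** Let $q$ have density proportional to $q^{\alpha}(1-q)^{\beta}$, where $\alpha,\beta\in[a,2a]$, and let $q^\circ$ be its mode. Suppose that $0<u\le1/576$ and $\log(1/u)\le4a$. Put $\delta=\frac1{24}\sqrt{\log(1/u)/a}$. Then $\mathbb P(q>q^\circ+\delta)\ge u$ and $\mathbb P(q<q^\circ-\delta)\ge u$.

*Proof.* We have $q^\circ\in[\frac13,\frac23]$ and $2\delta\le\frac16$. The negative log density has second derivative at least $8a$ on $(0,1)$ and at most $144a$ on $[\frac16,\frac56]$. The first bound implies that the density at the mode is at least $\sqrt{8a/(2\pi)}\ge\sqrt a$. By the second, each of the intervals $q^\circ\pm[\delta,2\delta]$ has probability at least

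$$\delta\sqrt a\,e^{-288a\delta^2}=\tfrac1{24}\sqrt{u\log(1/u)}\ge u .\qquad∎$$

Fix an absolute constant $\eta>0$ with $\eta^{1/4}\le10^{-3}$, and take $C_0\ge125$.

Suppose first that $N<\eta^{-2}$, so that $N\psi(n)\le C/\sqrt{n_1}$. Let agent 1 deliver $n_1$ tuples with $q_1=\frac12\pm\epsilon$, where $\epsilon=c\sqrt{\tau/n_1}$. Let the others deliver $n_N$ tuples with $q_i=\frac12$. The two laws have KL divergence at most $C\epsilon^2\,\mathbb E\nu\le\frac12$ for small $c$. Their targets $\pm2\epsilon/(N\lambda)$ lie in $[-1,1]$. Le Cam's two-point bound gives risk at least $c\tau/(N^2\lambda^2n_1)$, as required.

From now on, assume that $\eta\sqrt N\ge1$.

### B.2 Two Schedules

For each power of two $\kappa=1,2,4,\dots$ with $\kappa\le\eta\sqrt N$, form a group of $N_\kappa=\kappa\lceil\sqrt N\rceil$ agents. The groups can be disjoint, since their total size is at most $4\eta N$. All sums over $\kappa$ below range over these values. Agents outside the groups have $q_i=\frac12$. Put

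$$m_\kappa=n_{2\kappa-1},\qquad a_\kappa=\lceil4m_\kappa/\tau\rceil,\qquad u_\kappa=(\kappa/\sqrt N)^{1/2}.$$

The pair $(a_\kappa,u_\kappa)$ meets the conditions of Lemma 4, because $u_\kappa\le\sqrt\eta$ and $n_1\ge C_0\tau\log2N$. Also $\log(1/u_\kappa)\ge w_\kappa^2/8$. The resulting gap therefore satisfies

$$\delta_\kappa\ge c\,w_\kappa\sqrt{\tau/m_\kappa}.\tag{5}$$

In group $\kappa$, draw the $q_i$ independently with density proportional to $q^{a_\kappa}(1-q)^{a_\kappa}$. Then $2q_i-1$ is centered with variance $1/(2a_\kappa+3)$. Chebyshev's inequality gives

$$\mathbb P(|\theta^*|>1)\le\frac{\tau}{8N\lambda^2n_1}\le10^{-3}.\tag{6}$$

Let $D_i$ denote the first $m_\kappa$ tuples of an agent in group $\kappa$. By Markov's inequality, $\nu\le a_\kappa$ with probability at least $\frac12$. On this event, the posterior of $q_i$ given $D_i$ has the form in Lemma 4. Label the agent as follows:

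- "$+$" if $\nu\le a_\kappa$ and $q_i$ lies in the upper tail of posterior mass $u_\kappa$;
- "$-$" if $\nu\le a_\kappa$ and $q_i$ lies in the lower tail of posterior mass $u_\kappa$;
- "$0$" otherwise.

Each nonzero label has conditional probability $u_\kappa\mathbf 1\{\nu\le a_\kappa\}$ given $D_i$. The two labels therefore have a common probability $p_\kappa\in[u_\kappa/2,u_\kappa]$, and $D_i$ has the same law given either one.

Under *schedule $+$*, each agent labelled $+$ stops at $m_\kappa$ with probability

$$h_\kappa=\frac{\kappa}{16N_\kappa p_\kappa}\le\frac12,$$

using a private coin. Under *schedule $-$*, the agents labelled $-$ do so. All other agents deliver $n_N$ tuples. For fixed $q_i$, the label is a function of $D_i$. Both schedules are therefore local in every fixed federation.

### B.3 The Schedules Are Nearly Indistinguishable

We reveal to the estimator which agents were stopped, together with $q_i$ for every other agent. This can only help it. Let $\mathbb Q_\pm$ be the laws of its observations.

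An agent in group $\kappa$ falls into one of four observable categories: stopped, unstopped with label $+$, unstopped with label $-$, or labelled $0$. Dropping subscripts, their probabilities are

$$\big(ph,\ p(1-h),\ p,\ 1-2p\big)\ \text{ under }\mathbb Q_+,\qquad\big(ph,\ p,\ p(1-h),\ 1-2p\big)\ \text{ under }\mathbb Q_- .$$

Given the category, the agent's observed data have the same law under both schedules. For stopped agents, this is the property of $D_i$ noted above. Each agent thus contributes $-ph\log(1-h)\le2ph^2$ to the KL divergence. By independence,

$$\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le\sum_\kappa\frac{\kappa^2}{128N_\kappa p_\kappa}\le\sum_\kappa\frac{u_\kappa}{64}\le\sqrt\eta .$$

Pinsker's inequality gives $\|\mathbb Q_+-\mathbb Q_-\|_{TV}\le10^{-3}$.

### B.4 Final Results

Let $Z_\kappa$ be the number of stopped agents in group $\kappa$. Under either schedule, these are independent binomial variables with means $\kappa/16$. Put $G=\sum_\kappa Z_\kappa\delta_\kappa$.

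Define $\theta^\circ$ by the formula for $\theta^*$, with $q_i$ replaced by its posterior mode given $D_i$ for each stopped agent. Both $G$ and $\theta^\circ$ are observable. By Lemma 4, under schedule $\pm$,

$$\pm(\theta^*-\theta^\circ)\ge\frac{2G}{N\lambda}.\tag{7}$$

We have $\operatorname{Var}G\le\sum_\kappa\kappa\delta_\kappa^2/16\le16(\mathbb EG)^2$. The Paley–Zygmund inequality gives $\mathbb P(G\ge\mathbb EG/2)\ge1/68$. Also,

$$\mathbb P(Z_\kappa>\kappa\text{ for some }\kappa)\le\sum_\kappa\frac{(\kappa/16)^{\kappa+1}}{(\kappa+1)!}\le\frac1{400}.$$

So the observable event $E=\{G\ge\mathbb EG/2,\ Z_\kappa\le\kappa\text{ for all }\kappa\}$ has probability at least $0.012$.

On $E$ we have $T\succeq n$. To see this, match the stopped agents of group $\kappa$ to distinct ranks among $\kappa,\dots,2\kappa-1$, whose profile values are at most $m_\kappa$. Every remaining agent has $T_i=n_N$.

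For any estimator,

$$\mathbb Q_+(E,\ \hat\theta\le\theta^\circ)+\mathbb Q_-(E,\ \hat\theta>\theta^\circ)\ge0.012-10^{-3}.$$

One of these terms exceeds $0.005$. By (6) and (7), under the corresponding schedule the following hold together with probability at least $0.004$:

$$|\theta^*|\le1,\qquad T\succeq n,\qquad|\hat\theta-\theta^*|\ge\frac{\mathbb EG}{N\lambda}.$$

Some fixed admissible federation therefore has risk at least $0.004\,(\mathbb EG)^2/(N\lambda)^2$.

It remains to bound $\mathbb EG$. The sequence $y_k=w_k/\sqrt{n_k}$ is nonincreasing. On the $2\kappa$ ranks $2\kappa-1,\dots,4\kappa-2$, it is at most $w_\kappa/\sqrt{m_\kappa}$. These ranges partition an initial segment of $\{1,\dots,k_*\}$ of length at least $\eta\sqrt N$. By (5),

$$\mathbb EG\ge c\sqrt\tau\sum_\kappa\frac{\kappa w_\kappa}{\sqrt{m_\kappa}}\ge\frac{c\eta}2\sqrt\tau\sum_{k\le k_*}y_k=\frac{c\eta}2\sqrt\tau\,N\psi(n).$$

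This proves both lower bounds. ∎

## C Proof of Theorem 3

Here implicit constants may depend on the base environments and on $W$. By continuity, for large $m$ every federation in the neighborhood satisfies Assumptions 1 and 2 with common values of $\lambda$ and $\tau$. Its target also stays a fixed distance inside the unit ball.

### C.1 Upper Bounds

For (a), let $\hat x$ average the first $m$ tuples of every agent, and apply step 6 of Algorithm 1. By stationarity, independence across agents and Lemma 1, $\hat x$ is unbiased and $\mathbb E\|\hat x-\bar x\|^4=O((Nm)^{-2})$. When $\|\hat x-\bar x\|$ is below a fixed constant, $\hat\theta=\hat A^{-1}\hat b$, and so

$$\hat\theta-\theta^*=A^{-1}(\hat b-\hat A\theta^*)+O(\|\hat x-\bar x\|^2).$$

Otherwise the same expansion holds because all its terms are bounded.

The centered vector $\hat b-\hat A\theta^*$ averages $g(\theta^*;O)$ over the $Nm$ tuples. The autocovariances of these terms decay geometrically, uniformly on the neighborhood, and each is continuous in $(P_i,\theta^*)$. Hence $Nm\,\mathbb E\|\hat\theta-\theta^*\|^2\to\mathcal V$ uniformly.

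For (b), inequality (2) gives

$$Nm\,\psi(n)^2\le C\frac{k^2}N\log\frac{eN}{k^2}+C\frac m{m'}\to0,$$

and Theorem 2 applies. For (c), the Markovian version of Proposition 1(a), proved in Section D, gives $Nm\,\mathcal R_W=O(k/N+m/m')$.

### C.2 A Prior on the Environments

We now prove the lower bound in (a). We may assume $\mathcal V>0$. Decreasing $k$ can only decrease the risk, so we may also assume $k/N\to0$.

We use the standard least favorable perturbation of a Markov chain (Greenwood & Wefelmeyer, 1995). For agent $i$ with base kernel $P_i$, let $\zeta_i(s,s')=A_0^{-1}g(\theta_0;O)$ and let $\bar\zeta_i$ be its stationary mean. Then $\sum_i\bar\zeta_i=0$. Solving the Poisson equation gives a function $H_i$ such that

$$\xi_i(s,s')=\zeta_i(s,s')-\bar\zeta_i+H_i(s')-H_i(s)$$

has conditional mean zero given $s$. Along a trajectory the $\xi_i$ are martingale differences and the $H_i$ terms telescope. Therefore $\Lambda_i:=\mathbb E\,\xi_i\xi_i^\top=A_0^{-1}\Gamma_iA_0^{-\top}$.

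For $y\in[-L,L]^d$, define

$$P_i^y(s,s')=P_i(s,s')\big(1+y^\top\xi_i(s,s')/\sqrt m\big).$$

Take $L$ to be a small multiple of $W$, with the multiple depending only on the base environments. For large $m$, these are kernels in the neighborhood. Their stationary distributions are smooth in $y/\sqrt m$, and the $H_i$ terms cancel in every stationary mean. Thus

$$\mathbb E_y\zeta_i=\bar\zeta_i+\Lambda_iy/\sqrt m+O(1/m).$$

With parameters $y_1,\dots,y_N$, the target satisfies $\theta^*-\theta_0=A^{-1}A_0\cdot\frac1N\sum_i\mathbb E_{y_i}\zeta_i$. Both the last average and $A-A_0$ are $O(m^{-1/2})$. Let $\theta^*_{-i}$ be the target after setting $y_i=0$. This change moves $A$ by $O(1/(N\sqrt m))$, so

$$\theta^*-\theta^*_{-i}=\frac{\Lambda_iy_i}{N\sqrt m}+O\Big(\frac1{Nm}\Big).\tag{8}$$

Let $\rho_L(y)=\prod_{l=1}^dL^{-1}\cos^2(\pi y_l/2L)$ on $[-L,L]^d$. This density vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\rho_L\|^2=d\pi^2/L^2$. Draw the $y_i$ independently from $\rho_L$. Let $D_i$ be agent $i$'s first $m$ tuples, and put

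$$f_i=\Lambda_i\big(y_i-\mathbb E[y_i\mid D_i]\big),\qquad e_i=\mathbb E\|f_i\|^2,\qquad\bar e=\frac1N\sum_ie_i .$$

Then $\mathbb E[f_i\mid D_i]=0$, and $\|f_i\|\le F$ for a constant $F$ independent of $N$ and $m$.

We bound $e_i$ by the van Trees argument (Gill & Levit, 1995). Let $U_i$ be the gradient in $y_i$ of the log joint density of $(y_i,D_i)$. Integration by parts gives $\mathbb E[f_i^\top U_i]=-\operatorname{tr}\Lambda_i$. The score $U_i$ is a sum of orthogonal terms:

- the prior score;
- the initial-state score, which is $O(m^{-1/2})$;
- the $m$ transition scores $\xi_i/(\sqrt m+y_i^\top\xi_i)$.

Hence $\mathbb E\|U_i\|^2=d\pi^2/L^2+\operatorname{tr}\Lambda_i+o(1)$. Cauchy–Schwarz and the inequality $a^2/(a+b)\ge a-b$ now yield

$$\bar e\ge\mathcal V-d\pi^2/L^2-o(1).\tag{9}$$

Take $L$ large enough that the right side is bounded away from zero. Since $f_i$ is centered and independent of $\theta^*_{-i}$, equation (8) gives

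$$\sum_i\mathbb E[f_i^\top\theta^*]=\frac{\bar e+o(1)}{\sqrt m}.\tag{10}$$

### C.3 A Prior on the Schedule

Independently draw $z\sim\rho_\omega$ with $\omega=1/(2F\sqrt d)$, and put $p=k/(3N)$. Using a private coin, agent $i$ stops at $m$ with probability

$$h_i=p(1+z^\top f_i)\in[p/2,\,3p/2].$$

Otherwise it continues to $m'$. For fixed $z$ and fixed environments, this is a local schedule. Let $I_i$ indicate that agent $i$ stops.

Reveal $y_i$ whenever $I_i=0$. The estimator can then simulate that agent's later tuples, so we may omit them. Because $\mathbb E[f_i\mid D_i]=0$, the likelihood of a stopped agent's observation does not depend on $z$. An unstopped agent's likelihood depends on $z$ only through the factor $1-h_i$. The gradient in $z$ of the log joint density of $z$ and the observations is therefore

$$U=\nabla\log\rho_\omega(z)-\sum_i(1-I_i)\frac{pf_i}{1-h_i}.$$

We may project $\hat\theta$ onto a ball of radius $O(m^{-1/2})$ that contains all possible targets. Integration by parts in $z$ then gives $\mathbb E[\hat\theta^\top U]=0$.

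The target is independent of $z$, and $\mathbb E[1-I_i\mid z,y,D]=1-h_i$. Hence $\mathbb E[\theta^{*\top}U]=-p\sum_i\mathbb E[f_i^\top\theta^*]$. With (10),

$$\mathbb E\big[(\hat\theta-\theta^*)^\top U\big]=\frac{p(\bar e+o(1))}{\sqrt m}.$$

Given $z$, the summands over $i$ in $U$ are independent and centered. Thus

$$\mathbb E\|U\|^2\le\frac{d\pi^2}{\omega^2}+\frac{Np^2\bar e}{1-3p/2}.$$

Since $p\to0$ and $Np^2=k^2/(9N)\to\infty$, Cauchy–Schwarz gives

$$Nm\,\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{(\bar e+o(1))^2}{\bar e/(1-3p/2)+d\pi^2/(\omega^2Np^2)}=\bar e-o(1).$$

Finally, the number of stopped agents is binomial with mean $k/3$. So $T\succeq n$ fails with probability at most $e^{-ck}=o(1/N)$. The loss is always $O(1/m)$, so inserting the indicator in (1) changes its expectation by $o(1/(Nm))$. By (9),

$$\liminf Nm\,\mathcal R_W\ge\mathcal V-d\pi^2/L^2 .$$

Letting $W$, and hence $L$, tend to infinity completes the proof. ∎

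## D Proofs of the Propositions

**Proposition 1.** (a) Let $\hat x$ be the average over agents of each agent's own sample mean of $X(O)$. Given an exogenous $T$, these means are independent and unbiased, with variances at most $9/T_i$. Lemma 2 gives the claim. Under stationary Markovian sampling with $n_1\ge\tau$, Lemma 1 bounds the variances by $C\tau/T_i$, so the same result holds with an extra factor $\tau$.

(b) Concatenate the delivered tuples agent by agent, and extend the list with fresh tuples. Since every $T_i$ is a stopping time and the environments coincide, this list is I.I.D. When $T\succeq n$, its first $\sum_kn_k$ entries are observed. Average them and apply Lemma 2. ∎

**Proposition 2.** Take states $\{1,2\}$ with uniform transitions, zero rewards, $\phi(1)=\frac12$, $\phi(2)=1$ and $\gamma=0.99$. Then $\theta^*=0$ and

$$\mathbb E[A(O)\mid s=1]=-0.12125,\qquad\mathbb E[A(O)\mid s=2]=0.2575,\qquad A=0.068125 .$$

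An agent takes one step if it begins the round in state 1, and ten steps otherwise. After the first round, the starting states are independent and uniform. Let $a_{i,t}$ be the mean of $A(O)$ over agent $i$'s tuples in round $t$. A ten-step round has expected sum $0.2575+9A=0.870625$. Therefore

$$\mathbb EK_{i,t}=5.5,\qquad\mathbb Ea_{i,t}<-0.017,\qquad\mathbb E[K_{i,t}a_{i,t}]<0.375 .$$

Every local iterate equals $(1+O(\alpha))\bar\theta^t$. So $\bar\theta^{t+1}=(1-\alpha Y_t+O(\alpha^2))\bar\theta^t$, where $Y_t=\bar K_t\cdot\frac1N\sum_ia_{i,t}$ and the remainder is uniformly bounded. Independence across agents gives, for $N\ge6$,

$$\mathbb EY_t<\frac{-5.5\cdot0.017\,(N-1)+0.375}N<0 .$$

The data of successive rounds form a finite irreducible Markov chain. By the ergodic theorem, $\frac1t\log|\bar\theta^t|$ converges almost surely to $-\alpha\,\mathbb EY_t+O(\alpha^2)$. This is positive for every sufficiently small $\alpha>0$. ∎
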